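# On the number of second-order cones in convex envelopes of bivariate functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how many second-order cones are needed to describe a convex envelope exactly, when auxiliary variables and linear constraints are not counted. We first show that two three-dimensional cones suffice for every indefinite quadratic function over every convex polygon. The formulation is explicit and has linear size. Next, we prove that a single cone, of any dimension, does not suffice for $xy$ over a certain triangle, and that no constant number suffices for $xy$ over three-dimensional polytopes. Finally, we consider bivariate polynomials of degree $d$ whose Hessian is indefinite inside a convex polygon and which are concave or strongly convex along each edge. For these, the worst-case number of three-dimensional cones is $\Theta(\sqrt d)$, and the upper bound does not depend on the number of edges.

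KEYWORDS: convex envelopes, second-order cone programming, extended formulations, bilinear functions, lower bounds.

## 1 Introduction

The convex envelope $CE_{f,P}$ of a function $f$ over a polytope $P$ is its largest convex underestimator. To use it in a relaxation, one needs a description that a solver can handle. For $xy$ over a rectangle, two linear inequalities are enough [15]. Over other convex polygons the envelope becomes nonlinear as soon as $f$ is strictly convex along an edge.

Locatelli and Schoen [13] observed that its form is complicated even over triangles. For indefinite quadratics they therefore proposed Quadratic Convex Underestimators (QCUs), obtained by minimizing a convex quadratic function of the vertex weights over all representations of a point. The quadratic function is selected by a semidefinite program, and the QCU is shown to be exact in the polyhedral case. They closed by suggesting an extension to polynomials.

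Several exact descriptions are available. In [1] the polygon is triangulated and a doubly nonnegative block is attached to each triangle. In [14] the envelope is evaluated by a convex problem with a nonlinear constraint for each convex edge or, for quadratic and some polynomial functions, by a semidefinite program. In [18] the convex hull of a quadratic constraint over a polytope is represented with second-order cones, through a disjunction over the faces. In [19, 20] it is proved that closed convex hulls of semialgebraic curves in the plane and in three-space are second-order cone representable. The individual pieces of the envelope of $xy$ are derived in [11, 12] and used for cuts in [16]; see [7, 9] for nonconvex polygons and piecewise quadratic functions. To our knowledge, the nonlinear part of every published exact conic formulation grows, in the worst case, at least linearly with the number $t$ of vertices.

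This leads to the following question. A QCU is described by linear constraints and one second-order cone. How many cones does the envelope itself require? We prove the following.

- For an indefinite quadratic over a convex polygon, two cones suffice. The quadratic function in a QCU can be replaced by a linear function plus two explicit quadratic-over-linear terms, and the result is the envelope (Theorem 2.1).
- Two is optimal, already for a triangle studied in [13]. For $xy$ over three-dimensional polytopes with at most $2m$ vertices, $\log_2 m$ cones can be necessary. Both bounds allow cones of any dimension (Theorems 3.1 and 3.2).
- For bivariate polynomials of degree $d$ with indefinite Hessian, concave or strongly convex along each edge, $O(\sqrt d)$ three-dimensional cones suffice over any convex polygon. This order is optimal for three-dimensional cones (Theorems 4.1 and 4.2). Here the number of linear constraints is finite, but we do not bound it.

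Sections 2, 3 and 4 treat these three points in turn, and Section 5 concludes.

## 2 Two cones for bivariate quadratic functions

A *formulation with $k$ cones* of $CE_{f,P}$ is a system of finitely many linear equations and inequalities and $k$ second-order cone constraints whose solution set projects onto
$$\{(p,z):\ p\in P,\ z\ge CE_{f,P}(p)\}.$$
Real coefficients and any number of auxiliary variables are allowed. A convex quadratic inequality counts as one cone, and a three-dimensional cone is equivalent to a $2\times2$ semidefinite constraint. Polygons are always convex. We write
$$\mathcal H=\{h=f-\ell:\ \ell \text{ affine},\ h\ge0 \text{ on } P\}.$$
The convex envelope of a Lipschitz function over a polytope is Lipschitz [10]. Hence, for smooth $f$, there is a compact set $\mathcal H_0\subseteq\mathcal H$ such that $CE_{f,P}=\max_{h\in\mathcal H_0}(f-h)$ on $P$.

Now let $P$ be a polygon with $t$ vertices and let $f$ be an indefinite quadratic. After a linear change of variables and the subtraction of an affine function, $f(x,y)=xy$. For $h=f-\ell$ we then have
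$$h((1-s)p+sp')=(1-s)h(p)+sh(p')-s(1-s)f(p'-p).\tag{1}$$

The edges along which $f$ is strictly convex are those with positive slope. Since edge directions rotate monotonically around $P$, these edges form at most two *chains* of consecutive edges, the upper and lower edges of [12]. An empty chain is omitted in what follows. List the vertices $v_{k0},v_{k1},\dots$ of chain $k\in\{1,2\}$ by increasing coordinates, and set
$$\tau_{k0}=0,\qquad \tau_{ki}=\tau_{k,i-1}+\sqrt{f(v_{ki}-v_{k,i-1})}.$$
Both coordinates increase along a chain, so the Cauchy–Schwarz inequality gives
$$(\tau_{kj}-\tau_{ki})^2\le f(v_{kj}-v_{ki}),\tag{2}$$
with equality for consecutive vertices. This is the reverse triangle inequality of the Minkowski plane. Let $V'$ be the set of vertices lying on neither chain.

The next lemma shows that one scalar certifies nonnegativity along a whole chain.

**Lemma 2.1** *A function $h=xy-\ell$ is nonnegative on $P$ if and only if $h(v)\ge0$ for all $v\in V'$ and there are $\sigma_1,\sigma_2\in\mathbb R$ with*
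$$h(v_{ki})\ge(\tau_{ki}-\sigma_k)^2\qquad\text{for all }k,i.\tag{3}$$

**Proof.** Let $h\ge0$ on $P$. Apply (1) to two vertices of chain $k$, divide by $s(1-s)$, and take the infimum over $s\in(0,1)$. Together with (2), this gives
$$\Big(\sqrt{h(v_{ki})}+\sqrt{h(v_{kj})}\Big)^2\ge f(v_{kj}-v_{ki})\ge(\tau_{kj}-\tau_{ki})^2.$$
Thus the closed intervals with centers $\tau_{ki}$ and radii $\sqrt{h(v_{ki})}$ intersect pairwise. They therefore have a common point $\sigma_k$, which satisfies (3).

Conversely, (1) and (3) imply
$$h((1-s)v_{k,i-1}+sv_{ki})\ge((1-s)\tau_{k,i-1}+s\tau_{ki}-\sigma_k)^2\ge0,\qquad s\in[0,1].$$
Along every other edge $h$ is concave, and it is nonnegative at the endpoints. So $h\ge0$ on the boundary. Since $h$ is affine on horizontal segments, $h\ge0$ on $P$. □

Introduce a weight $\lambda_v$ for each $v\in V'$ and a weight $\lambda_{ki}$ for each $v_{ki}$. A vertex on both chains receives two weights, so there are at most $t+2$ in all. Let $V$ be the matrix whose columns are the corresponding vertices, and let $\Delta$ be the unit simplex. With the convention $0/0=0$, define
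$$G(\lambda)=\sum_{v\in V'}\lambda_vf(v)+\sum_{k=1}^2\left[\sum_i\lambda_{ki}\big(f(v_{ki})-\tau_{ki}^2\big)+\frac{\big(\sum_i\lambda_{ki}\tau_{ki}\big)^2}{\sum_i\lambda_{ki}}\right].$$
This function is continuous and convex for $\lambda\ge0$.

**Theorem 2.1** *For $f=xy$, every polygon $P$ and every $p\in P$,*
$$CE_{f,P}(p)=\min\{G(\lambda):\ V\lambda=p,\ \lambda\in\Delta\}.\tag{4}$$
*Consequently, the envelope of any indefinite quadratic over a polygon with $t$ vertices has a formulation with at most two three-dimensional cones and $O(t)$ variables and linear constraints.*

**Proof.** Let $g(p)$ be the right-hand side of (4), which is a convex function of $p$. The $k$-th bracket in $G$ equals
$$\sum_i\lambda_{ki}f(v_{ki})-\min_\sigma\sum_i\lambda_{ki}(\tau_{ki}-\sigma)^2.\tag{5}$$
If $\ell\le f$ on $P$, then by (3) this quantity is at least $\sum_i\lambda_{ki}\ell(v_{ki})$. Hence $g\ge\ell$, and so $g\ge CE_{f,P}$.

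For the reverse inequality it suffices to show $g\le f$. This holds at the vertices. If $\lambda$ is supported on two consecutive vertices of a chain, (1) and (5) give $G(\lambda)=f(V\lambda)$, so it holds along the chains. Since $g$ is convex, the inequality extends to the other edges, where $f$ is concave. It then extends to all horizontal segments, where $f$ is affine.

Finally, the epigraph of each fraction in $G$ is described by one three-dimensional cone. □

Lemma 2.1 also gives a supporting hyperplane at $p$: maximize $\ell(p)$ subject to its conditions. This is a single convex problem in at most five variables.

### Examples

**$f(x,y)=xy$, triangle $T$ with vertices $(0,1)$, $(0,0)$, $(2,2)$**

Each chain is a single edge, with $\tau$-values $0,\sqrt2$ on the upper one and $0,2$ on the lower one. If $\mu$ is the weight of $(2,2)$ in the upper chain, (4) reads
$$CE_{f,T}(x,y)=\min_{0\le\mu\le x/2}\ 2\mu+\frac{2\mu^2}{y-x+\mu}+\frac{(x-2\mu)^2}{1-y+x-\mu}.$$
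The choice $\mu=0$ gives the rational piece $x^2/(1-y+x)$ found in [13].

**$f(x,y)=y/x$, any polygon $P\subset\{x>0\}$**

We use the classical projective substitution [4]. The map $(X,Y)=(1/x,y/x)$ sends $P$ onto a polygon $P'$, and
$$y/x-(ax+by+c)=x\,(XY-a-bY-cX).$$
Therefore $CE_{f,P}(x,y)=x\,CE_{XY,P'}(1/x,y/x)$. Let $G$ and $V$ be those of $P'$. As $G$ is positively homogeneous,
$$CE_{f,P}(x,y)=\min\Big\{G(\lambda):\ \lambda\ge0,\ \textstyle\sum_j\lambda_j=x,\ V\lambda=(1,y)^T\Big\}.$$
Two cones thus suffice for the fractional term as well.

## 3 Lower bounds for the bilinear function

In this section the cones may have any dimension, $P$ is a polytope, and $f$ is continuous. We start from the factorization of Gouveia, Parrilo and Thomas [8]. We include the proof because we need one of the factors to be bounded.

**Lemma 3.1** *Suppose that $CE_{f,P}$ has a formulation with $k$ cones. Then there are a product $K=\prod_rK_r$ of finitely many half-lines and at most $k$ second-order cones, a map $a:\mathcal H\to K$, and a bounded map $b:P\to K$ such that*
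$$h(p)=\sum_r\langle a_r(h),b_r(p)\rangle\qquad\text{for all }h\in\mathcal H,\ p\in P.\tag{6}$$

**Proof.** Write the formulation as $M(\omega)\in K$, where $M$ is an affine map on an affine space and $K$ is such a product. Replace $K$ by its smallest face containing all feasible values of $M$, and restrict $\omega$ so that $M(\omega)$ lies in the span of this face. The proper faces of a second-order cone are rays and the origin. So $K$ keeps its form, is self-dual in its span, and the system is now strictly feasible.

For $h=f-\ell\in\mathcal H$, the function $z-\ell(p)$ is nonnegative on the feasible set. By conic duality [3], it equals $a_0(h)+\langle a(h),M(\omega)\rangle$ with $a_0(h)\ge0$ and $a(h)\in K$. Set $b(p)=M(\omega)$ for a feasible $\omega$ lying over $(p,f(p))$, and absorb $a_0$ into one more half-line. This gives (6), where all terms are nonnegative.

Now consider one factor $K_r$.

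- If all $a_r(h)$ vanish, delete the factor.
- If they span a single ray $\mathbb R_+\rho$, replace $K_r$ by a half-line and $b_r$ by $\langle\rho,b_r\rangle$. This function is bounded by (6), applied to any $h$ with $a_r(h)\ne0$.
- Otherwise some sum $a_r(h)+a_r(h')$ is interior to $K_r$. Its product with $b_r(p)$ is at most $h(p)+h'(p)$, so $b_r$ is bounded. □

As in [5], we exploit the fact that the vectors of a second-order cone orthogonal to a given nonzero vector of the cone lie on one ray. We combine it with a limit argument that removes the contribution of the linear constraints.

**Lemma 3.2** *Let $CE_{f,P}$ have a formulation with $k$ cones. For $i=1,\dots,m$, let $p_{in}\in P$ converge to $v_i$ as $n\to\infty$. Suppose that for all $j<i$ and all large $n$ there is $h_n\in\mathcal H$ with*
$$h_n(p_{in})=h_n(v_j)=0<h_n(v_i).\tag{7}$$
*Then $2^k\ge m$. If, in addition, for all large $n$ some $h_n\in\mathcal H$ satisfies $h_n(p_{1n})=0<h_n(v_1)$, then $2^k\ge m+1$.*

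**Proof.** Passing to a subsequence, we may assume $b(p_{in})\to b^i$ for each $i$. Then $h(v_i)=\langle a(h),b^i\rangle$ for all $h\in\mathcal H$. Let $S_i$ be the set of indices $r$ for which $K_r$ is not a half-line and $b^i_r\ne0$.

Suppose that $S_i\subseteq S_j$ for some $j<i$, and take $h_n$ as in (7). For $r\in S_j$, the vector $a_r(h_n)$ is orthogonal to $b_r^j\neq0$. Hence $a_r(h_n)=\alpha_{rn}\rho_r$, with $\alpha_{rn}\ge0$ and $\rho_r\in K_r$ independent of $n$. The same form holds trivially when $K_r$ is a half-line.

For any of these indices, if $\langle\rho_r,b^i_r\rangle>0$, then $\langle\rho_r,b_r(p_{in})\rangle>0$ for large $n$, and $h_n(p_{in})=0$ forces $\alpha_{rn}=0$. So these indices contribute nothing to $h_n(v_i)$. All remaining indices have $b^i_r=0$. Thus $h_n(v_i)=0$, a contradiction.

The $m$ sets $S_i$ are therefore distinct subsets of a set of at most $k$ elements, and $S_i\ne\emptyset$ for $i\ge2$. Under the additional hypothesis, the same argument with $\emptyset$ in place of $S_j$ gives $S_1\ne\emptyset$. □

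**Theorem 3.1** *Every formulation of the envelope of $xy$ over the triangle $T$ with vertices $(0,1)$, $(0,0)$, $(2,2)$ has at least two cones.*

**Proof.** Let $v_1=(0,1)$, $v_2=(0,0)$ and $s=1/n\le1/2$. The function
$$(x-2s)(y-1-s)+(2+x-2y)=\tfrac12(x-2s)^2+\tfrac12(2+x-2y)(2-x+2s)$$
belongs to $\mathcal H$. It vanishes at $p_{1n}=(2s,1+s)$ and is positive at $v_1$.

Next consider $(x-s)(y-s)+s(1-s)(y-x)$. At the boundary points $(x,x)$, $(0,y)$ and $(2u,1+u)$ its values are, respectively,
$$(x-s)^2,\qquad s^2(1-y),\qquad 2u^2+(2-4s+s^2)u.$$
These are nonnegative, so this function also belongs to $\mathcal H$. It vanishes at $p_{2n}=(s,s)$ and at $v_1$, and is positive at $v_2$. Lemma 3.2 gives $2^k\ge3$. □

In particular, no QCU is exact over $T$, even after adding auxiliary variables and finitely many linear cuts.

The next result shows that a constant bound requires a two-dimensional domain.

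**Theorem 3.2** *For every $m\ge2$ there is a polytope $P\subset\mathbb R^3$ with at most $2m$ vertices such that every formulation of the envelope of $f(x,y,w)=xy$ over $P$ has at least $\log_2m$ cones.*

**Proof.** Let $C=\{10,10^2,\dots,10^m\}$. For an $\varepsilon\in(0,1/2]$ fixed below, let $P$ be the convex hull of the segments
$$p_c(s)=\big(c(1-s),\,-c^2(1+2s),\,c^4\big),\qquad 0\le s\le\varepsilon,\quad c\in C.$$
Points $p,p'$ on different segments satisfy $f(p-p')<0$. Every point of $P$ is a convex combination of points $\bar p_c$, one from each segment, and for $h=f-\ell$,
$$h\Big(\sum_c\lambda_c\bar p_c\Big)=\sum_c\lambda_ch(\bar p_c)-\sum_{c<c'}\lambda_c\lambda_{c'}f(\bar p_c-\bar p_{c'}).$$
Thus $h\in\mathcal H$ as soon as $h$ is nonnegative on the segments.

To a quartic $q(\xi)=\xi^4+q_3\xi^3+q_2\xi^2+q_1\xi+q_0$ with $q_3<0$ we associate $h_q=-q_3xy+q_1x-q_2y+w+q_0$. Substitution gives
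$$h_q(p_c(s))=q(c)+sL_c(q)-2q_3c^3s^2,\tag{8}$$
where
$$L_c(q)=q_3c^3+2q_2c^2-q_1c=cq'(c)+q(-c)-q(c)-4c^4.$$

Fix $b<a$ in $C$, put $\theta=b/a\le1/10$, and take
$$q(\xi)=(\xi-b)^2(\xi-a)(\xi-\rho a),\qquad \rho=\frac{1-2\theta-3\theta^2}{1+6\theta+\theta^2}\in\big(\tfrac1{10},1\big).$$
Then $q_3<0$, $q(c)>0$ for $c\in C\setminus\{a,b\}$, and
$$L_a(q)=a^4\big[(1-\theta)^2(1-\rho)+2(1+\theta)^2(1+\rho)-4\big]=0,$$
$$L_b(q)=4b^2(b+a)(b+\rho a)-4b^4>0.$$
Choose $\varepsilon$ so small that, for each of the finitely many pairs $b<a$, the function $h_q$ is positive on all segments with $c\ne a,b$.

Put $\gamma=-2q_3a^3$. For small $\sigma>0$, choose $\tilde q=q+(\xi-b)(\alpha\xi+\beta)$ so that $\tilde q(a)=\gamma\sigma^2$ and $L_a(\tilde q)=-2\gamma\sigma$. This linear system in $\alpha,\beta$ is nonsingular, because a correction vanishing at $a$ has the form $\alpha(\xi-b)(\xi-a)$ and changes $L_a$ by $\alpha(3a^2+ab)$. Hence $\tilde q\to q$ as $\sigma\to0$.

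By (8), $h_{\tilde q}$ equals $\gamma(s-\sigma)^2$ on segment $a$ and vanishes at $p_b(0)$. For small $\sigma$ it is nonnegative on all segments. After division by $-q_3$, it satisfies (7) with $v_i=p_{10^i}(0)$, $p_{in}=p_{10^i}(1/n)$ and $\sigma=1/n$. Lemma 3.2 completes the proof. □

## 4 Polynomial functions over polygons

Let $f$ be a bivariate polynomial of degree at most $d$, where $d\ge2$, and let $P$ be a polygon. We adopt the conditions of [13], in the form used in Section 3 of that paper.

**Condition 1** At every interior point of $P$ the Hessian of $f$ is indefinite.

**Condition 2** Along each edge, either $f$ is concave or its second derivative is positive on the whole closed edge.

Edges of the second kind are called *convex edges*.

**Theorem 4.1** *There is an absolute constant $C$ such that, under Conditions 1 and 2, $CE_{f,P}$ has a formulation with at most $C\sqrt d$ cones, all three-dimensional.*

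We will cut the convex edges into short pieces, on which $f$ is almost a parabola, and let many pieces share the same cones. We first treat a single piece. For a univariate polynomial $\psi$, write
$$D_\psi(u,\sigma)=\psi(u)-\psi(\sigma)-\psi'(\sigma)(u-\sigma).$$
The following lemma combines Scheiderer's idea of decomposing such remainders into weighted squares [19] with the evaluation scheme of Paterson and Stockmeyer [17].

**Lemma 4.1** *There are an integer $R=O(\sqrt d)$ and smooth maps $A(\psi,\sigma)$, $B(\psi,u)$ with the following properties. They are defined for $\sigma,u\in[-3,3]$ and for $\psi$ in a neighborhood of $0$ among the polynomials of degree at most $d$. Their values are $R$-tuples of positive semidefinite $2\times2$ matrices. Moreover,*
$$\langle A(\psi,\sigma),B(\psi,u)\rangle=(u-\sigma)^2+D_\psi(u,\sigma),\tag{9}$$
*and $A(\psi,0)=A^0$ does not depend on $\psi$.*

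**Proof.** Let $m=\lceil\sqrt{d+1}\,\rceil$. The monomials $u^2,\dots,u^m$ and $u^{2m},\dots,u^{(m-1)m}$ are obtained from $u$ by fewer than $2m$ products, and each product is a difference of two squares. Hence these monomials lie in the span of polynomials
$$w_0=u,\qquad w_i=\zeta_i^2\quad(1\le i\le n),\qquad n\le4m,$$
where $\zeta_i$ is a linear form in $w_0,\dots,w_{i-1}$. We can then write $\psi(u)=Q_\psi(w(u))$, where $Q_\psi$ has degree at most two and depends linearly on $\psi$. Let $\bar Q_\psi$ be its homogeneous quadratic part.

For a function $\zeta$ of $u$, write $[\zeta]=\zeta(u)-\zeta(\sigma)$. We have
$$D_\psi=\bar Q_\psi([w])+\sum_i\partial_iQ_\psi(w(\sigma))D_{w_i},\qquad D_{w_0}=0,\qquad D_{w_i}=[\zeta_i]^2+2\zeta_i(\sigma)D_{\zeta_i}.$$
By induction, $D_\psi=\bar Q_\psi([w])+\sum_{i\ge1}\mu_i(\psi,\sigma)[\zeta_i]^2$, with $\mu_i$ linear in $\psi$ and polynomial in $\sigma$.

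Take $N$ with $|\zeta_i|<N$ on $[-3,3]$ for all $i$. Choosing $\rho_1,\rho_2,\dots>0$ successively small enough, we make the quadratic form
$$F(w)=w_0^2+\sum_{i\ge1}\rho_i\big(w_i^2-(4N^2+1)\zeta_i^2\big)$$
positive definite in the independent variables $w_0,\dots,w_n$. The right-hand side of (9) equals
$$(F+\bar Q_\psi)([w])+\sum_{i\ge1}(\rho_i+\mu_i)[\zeta_i]^2+\sum_{i\ge1}\rho_i\big(4N^2[\zeta_i]^2-[w_i]^2\big).$$
For small $\psi$, the first term is a sum of $n+1$ squares of linear forms depending smoothly on $\psi$, and $\rho_i+\mu_i>0$. Moreover,
$$4N^2[\zeta_i]^2-[w_i]^2=[\zeta_i]^2\big((N-\zeta_i(u))+(N-\zeta_i(\sigma))\big)\big((N+\zeta_i(u))+(N+\zeta_i(\sigma))\big).$$

Expanding this product into four terms, we obtain in total $R=6n+1$ terms of the form $\alpha(\sigma)\beta(u)[\zeta]^2$. In each, $\alpha,\beta>0$ and $\zeta(0)=0$, and all three functions are smooth in $\psi$. To such a term we assign the blocks
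$$\frac{\alpha(\sigma)}{\alpha(0)}\begin{pmatrix}1&-\zeta(\sigma)\\-\zeta(\sigma)&\zeta(\sigma)^2\end{pmatrix},\qquad \alpha(0)\beta(u)\begin{pmatrix}\zeta(u)^2&\zeta(u)\\ \zeta(u)&1\end{pmatrix}$$
of $A$ and $B$, respectively. □

Next we study where a supporting plane can touch the graph. Let $\Gamma$ be the union of the vertices and the convex edges. By Conditions 1 and 2, every $f-\ell$ attains its minimum over $P$ on $\Gamma$. Thus the epigraph of $CE_{f,P}$ is the convex hull of the epigraph of $f$ over $\Gamma$.

For $h\in\mathcal H$, let $Z(h)$ be the set of its zeros in $\Gamma$. A convex edge contains at most one of them. Three collinear points of $\Gamma$ must lie on a convex edge, so the line through two points of $Z(h)$ contains no other point of $\Gamma$.

A *chord* of $h$ is a side of the polygon $\operatorname{conv}Z(h)$, or the segment $\operatorname{conv}Z(h)$ itself if $|Z(h)|=2$. Two distinct convex edges are *in conflict* if they share a vertex or contain the two ends of a chord of some $h\in\mathcal H$.

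**Lemma 4.2** *Under Conditions 1 and 2:*

1. *only finitely many $h\in\mathcal H$ have $|Z(h)|\ge3$;*
2. *the convex edges can be labeled with $51$ labels so that edges in conflict have different labels.*

**Proof.**

1. If $|Z(h)|\ge3$, the envelope equals $f-h$ on $\operatorname{conv}Z(h)$, which has a rational point in its interior. This point determines $h$. The set of such $h$ is therefore countable. It is also semialgebraic, hence finite.

2. Suppose that a chord of $h$ and a chord of $h'$ cross transversally at a point interior to both. The affine function $h'-h$ is nonnegative on the first chord and nonpositive on the second. It vanishes at the crossing point, hence on both chords, so $h=h'$. This is impossible, since sides of a convex polygon do not cross.

   Arrange the vertices and open edges of $P$ as nodes around a circle, in their natural order. Join two nodes if they contain the ends of a chord. Two interlacing joins would give crossing chords, so this graph is outerplanar.

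   Any $r$ convex edges involve at most $3r$ nodes, which span at most $6r$ joins. Each join causes at most four conflicts, and shared vertices cause at most $r$ more. Every nonempty subgraph of the conflict graph thus has a node of degree at most $50$, and greedy labeling succeeds. □

**Proof of Theorem 4.1.**

*Step 1: pieces and colors.* Let $\Sigma$ be the finite set consisting of the vertices and of all points of the sets $Z(h)$ with $|Z(h)|\ge3$. Identify each convex edge with an interval by arc length, take derivatives along it, and put $\kappa=\sqrt{f''/2}$. Let $\eta>0$ be small. Around a *base point* $q$ of the edge we use the coordinate
$$u=\kappa(q)(p-q)/\eta.$$

For each point $q\in\Sigma$ on the edge, the part of the edge with $|u|\le3$ is a *central piece* with base point $q$. Cut the rest of the edge into *ordinary pieces*, each of the form $0\le u\le a$ in the coordinate of its own base point, with $1/3\le a\le1$. For small $\eta$ this is done by taking steps with $a=1/3$ and merging each final remainder with the preceding piece.

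Number the pieces consecutively along each edge. The *color* of a piece consists of the label of its edge and its number modulo $100$. There are at most $5100$ colors.

On a piece $I$, the function $f$ equals its tangent at the base point plus $\eta^2(u^2+\psi_I(u))$, where the coefficients of $\psi_I$ are $O(\eta)$. For $\psi=\tilde\psi=0$ we have $\langle A(\tilde\psi,\sigma),B(\psi,u)\rangle=(u-\sigma)^2$, whose derivative in $\sigma$ has absolute value at most $12$. By smoothness, for small $\eta$ and all pieces $I,J$,
$$|\langle A(\psi_J,\sigma)-A^0,B(\psi_I,u)\rangle|\le13|\sigma|\qquad(|u|,|\sigma|\le3).$$

*Step 2: the formulation.* Consider the arc $\{(p,f(p),B(\psi_I,u)):p\in I\}$. Within its affine hull, choose a polytope $\Pi_I$ containing it, such that every $(p,z,Y)\in\Pi_I$ satisfies $p\in I$ and
$$|\langle A(\psi_J,\sigma)-A^0,Y\rangle|\le14|\sigma|\qquad\text{for all }J\text{ and }|\sigma|\le3.\tag{10}$$
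Since $(A(\psi_J,\sigma)-A^0)/\sigma$ is bounded, it suffices to take a close outer approximation of the convex hull of the arc and to impose $p\in I$.

Let $h=f-\ell$, and let $T_\sigma h$ be the tangent of $h$ along $I$ at the point with coordinate $\sigma$. By (9), the affine identity
$$z-\ell(p)=(T_\sigma h)(p)+\eta^2\langle A(\psi_I,\sigma),Y\rangle\tag{11}$$
holds on the arc, and hence on $\Pi_I$.

Introduce one $R$-tuple $Y_c$ of symmetric matrices for each color $c$. Embed $\Pi_I$ by placing $Y$ in the position of its color and zeros in the other positions. Let $\Pi$ be the convex hull of these polytopes and of the points $(v,f(v),0)$, for all vertices $v$. Our formulation is
$$z\ge z',\qquad (p,z',(Y_c)_c)\in\Pi,\qquad\text{all blocks of all }Y_c\text{ positive semidefinite}.\tag{12}$$
It has at most $5100R$ cones. In contrast with the usual disjunctive construction [2], the conic constraints are imposed only after the pieces of one color have been added together.

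The projection of (12) is convex, lies over $P$, and contains the epigraph of $f$ over $\Gamma$. It remains to show that (12) implies $z\ge\ell(p)$ for every $h=f-\ell\in\mathcal H_0$.

Define the *margin* of a piece as $m_I(h)=\min_IT_0h$. Call a color *good* for $h$ if one of the following holds:

- (a) all pieces of this color have nonnegative margin;
- (b) there is a piece $J$ of this color, on which $h$ is minimized at coordinate $\sigma$, such that all other pieces of this color have margin at least $14\eta^2|\sigma|$.

Put $A_c=A^0$ in case (a) and $A_c=A(\psi_J,\sigma)$ in case (b). Then $z-\ell(p)\ge\eta^2\langle A_c,Y\rangle$ on every $\Pi_I$ of color $c$. For the piece $J$ in case (b), this follows from (11), because $T_\sigma h\ge\min_Jh\ge0$ on $J$. For the other pieces it follows from (11) at coordinate $0$, together with (10).

If all colors are good, we obtain $z'-\ell(p)\ge\eta^2\sum_c\langle A_c,Y_c\rangle$ on $\Pi$, and the right-hand side is nonnegative under (12). So it suffices to prove that, for small $\eta$, all colors are good for all $h\in\mathcal H_0$.

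*Step 3: estimates for the margins.* Let $p^*$ minimize $h\in\mathcal H$ on a convex edge. For a piece $I$ of that edge with base point $q$, put $s=\kappa(q)|q-p^*|/\eta$. The tangent of $h$ at $p^*$ is nonnegative on the edge, so Taylor's formula gives
$$m_I(h)\ge\eta^2(\theta_1s^2-2a\theta_2s).$$
Here $a=3$ for central pieces and $a=1$ for ordinary ones, and $\theta_1,\theta_2$ are ratios $f''(\xi)/f''(q)$ with $\xi$ between $q$ and $p^*$. These ratios lie between two positive constants. They tend to $1$ uniformly as $\eta\to0$ with $s$ bounded. Hence, for small $\eta$ and all $h\in\mathcal H$:

- (i) if $s\ge11$, then $m_I(h)\ge42\eta^2$;
- (ii) if $I$ is ordinary and $s\ge5/2$, then $m_I(h)\ge0$;
- (iii) the pieces of the edge with $s<11$ have distinct colors.

To see (iii), note that their base points lie in an interval of length $(22+o(1))\eta/\kappa(p^*)$. Each piece there has length at least $(1/3-o(1))\eta/\kappa(p^*)$, so their numbers differ by less than $100$. Note also that a margin of $42\eta^2$ is always enough for (b), since $|\sigma|\le3$.

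*Step 4: all colors are good.* Suppose instead that $\eta_n\to0$ and that, at scale $\eta_n$, some color $c_n$ is not good for some $h_n\in\mathcal H_0$. By compactness we may assume $h_n\to h_*$. Pieces that stay at a fixed positive distance from $Z(h_*)$ have margins bounded below by a positive constant for large $n$, both for $h_*$ and for $h_n$.

First let $|Z(h_*)|\le2$. The convex edges meeting $Z(h_*)$ are pairwise in conflict, so they have distinct labels. By (i) and (iii), each color has at most one piece with $m_I(h_n)<42\eta_n^2$. All colors are then good, a contradiction.

Now let $|Z(h_*)|\ge3$, so that $Z(h_*)\subseteq\Sigma$. For large $n$, all margins of $h_*$ are nonnegative. Indeed, consider an edge containing a zero $q$. The central piece at $q$ has a nonnegative tangent. The ordinary pieces have $s\ge5/2$, and the other central pieces have $s\to\infty$, so (i) and (ii) apply. In particular, $h_n\ne h_*$.

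Let $\varepsilon_n\to0$ be the norm of the affine function $h_n-h_*$. We may assume $(h_n-h_*)/\varepsilon_n\to\delta\ne0$. The affine function $\delta$ is nonnegative on $Z(h_*)$. Its zeros there are therefore at most one point, or the two ends of a chord. Call the convex edges through these zeros *critical*. Critical edges have distinct labels.

There is $\gamma>0$ such that, for large $n$,
$$m_I(h_n)\ge\gamma\varepsilon_n\qquad\text{for all pieces }I\text{ of noncritical edges}.\tag{13}$$
Near a zero of $h_*$ on such an edge, this follows from $\delta>0$ and $m_I(h_n)\ge m_I(h_*)+\min_I(h_n-h_*)$. Elsewhere the margins are bounded below by a positive constant.

As (a) fails, some piece $J$ of color $c_n$ has negative margin for $h_n$. By (13) it lies on a critical edge, and by (i) it has $s<11$. Every other piece of color $c_n$ either satisfies (13) or lies on the same edge with margin at least $42\eta_n^2$.

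Let $q$ be the zero of $h_*$ on this edge, and let $p_n^*$ minimize $h_n$ on it. Strong convexity along the edge gives $|p_n^*-q|=O(\varepsilon_n)$. Let $\sigma_n$ be the coordinate of the minimizer of $h_n$ on $J$. Since $s<11$ and $p_n^*\to q$, only two cases are possible for large $n$.

- $J$ is the central piece at $q$. The minimizer on $J$ is the point of $J$ nearest to $p_n^*$, so $\eta_n|\sigma_n|=O(\varepsilon_n)$.
- $J$ is ordinary. By (ii), its base point is within $(5/2+o(1))\eta_n/\kappa(q)$ of $p_n^*$, while it is at least $3\eta_n/\kappa(q)$ away from $q$. Hence $\eta_n=O(|p_n^*-q|)=O(\varepsilon_n)$, and again $\eta_n|\sigma_n|=O(\varepsilon_n)$.

In both cases $14\eta_n^2|\sigma_n|=O(\eta_n\varepsilon_n)$, which is less than $\gamma\varepsilon_n$ for large $n$. So (b) holds, a contradiction. □

The order $\sqrt d$ cannot be improved. The proof counts parameters, as in [6], after eliminating the linear inequalities.

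**Theorem 4.2** *For every $d\ge2$ there is a polynomial $f$ of degree at most $d$, with rational coefficients and satisfying Conditions 1 and 2 on $P=[0,1]^2$, such that every formulation of $CE_{f,P}$ with three-dimensional cones has at least $\frac23\sqrt{d+1}-1$ of them.*

**Proof.** Take $f(x,y)=\varphi(x)-y^2$, where $\deg\varphi\le d$ and $\varphi''>0$ on $[0,1]$. These $\varphi$ form a nonempty open subset of $\mathbb R^{d+1}$. Both conditions hold, and $CE_{f,P}(x,0)=\varphi(x)$.

Given a formulation with $k$ three-dimensional cones, let $K\subset\mathbb R^{3k}$ be their product and let $Y$ be the vector of their arguments. Set $y=0$ and eliminate the other variables from the linear constraints. This gives a polyhedron $\Pi\subseteq\mathbb R^{3k+2}$ such that
$$\varphi(x)=\min\{z:\ (x,z,Y)\in\Pi,\ Y\in K\},\qquad x\in[0,1].$$

For each $x$, a minimizer lies in the relative interior of some face of $\Pi$. By convexity, it remains a minimizer when $\Pi$ is replaced by the affine hull $L$ of that face. One face serves for infinitely many $x$. Thus $\varphi$ agrees at infinitely many points, and hence on an interval, with the semialgebraic function
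$$\varphi_L(x)=\inf\{z:\ (x,z,Y)\in L,\ Y\in K\}.$$

For a given $L$, only finitely many polynomials agree with $\varphi_L$ on an interval, and this relation between $L$ and $\varphi$ is semialgebraic. The $j$-dimensional affine subspaces of $\mathbb R^{3k+2}$ form a family of dimension
$$(j+1)(3k+2-j)\le\tfrac94(k+1)^2.$$
If $k<\frac23\sqrt{d+1}-1$, the polynomials $\varphi$ obtained in this way lie in a semialgebraic set of dimension less than $d+1$. The union of these sets over the finitely many such $k$ is nowhere dense, so some admissible rational $\varphi$ lies outside it. □

## 5 Conclusions

We have determined how many cones separate the quadratic underestimators of [13] from exactness. For indefinite quadratics over convex polygons, one more cone is enough, and Section 2 gives the coefficients in closed form. Section 3 shows that the second cone cannot be avoided in general, and that no constant bound holds over three-dimensional polytopes. For polynomials satisfying Conditions 1 and 2, Section 4 shows that the worst-case number of three-dimensional cones over all convex polygons is $\Theta(\sqrt d)$. That construction has a large constant, and its linear part depends on $f$ and $P$. We do not know whether the linear part can also be kept polynomial in $t$ and $d$.

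## References

[1] K. M. Anstreicher, S. Burer, Computable representations for convex hulls of low-dimensional quadratic forms, *Mathematical Programming*, 124: 33-43 (2010)

[2] E. Balas, Disjunctive programming: properties of the convex hull of feasible points, *Discrete Applied Mathematics*, 89: 3-44 (1998)

[3] A. Ben-Tal, A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, Philadelphia (2001)

[4] A. Charnes, W. W. Cooper, Programming with linear fractional functionals, *Naval Research Logistics Quarterly*, 9: 181-186 (1962)

[5] H. Fawzi, On representing the positive semidefinite cone using the second-order cone, *Mathematical Programming*, 175: 109-118 (2019)

[6] S. Fiorini, T. Rothvoß, H. R. Tiwary, Extended formulations for polygons, *Discrete & Computational Geometry*, 48: 658-668 (2012)

[7] A. Göß, J. Krause, M. Kuchlbauer, T. Kuen, On convex envelopes of bilinear terms over polygonal domains, arXiv:2610.39826 (2026)

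[8] J. Gouveia, P. A. Parrilo, R. R. Thomas, Lifts of convex sets and cone factorizations, *Mathematics of Operations Research*, 38: 248-264 (2013)

[9] T. Karmarkar, Y. Lucet, Computing the convex envelope of bivariate piecewise linear-quadratic functions in linear time, arXiv:2609.19343 (2026)

[10] R. Laraki, On the regularity of the convexification operator on a compact set, *Journal of Convex Analysis*, 11: 209-234 (2004)

[11] M. Locatelli, Polyhedral subdivisions and functional forms for the convex envelopes of bilinear, fractional and other bivariate functions over general polytopes, *Journal of Global Optimization*, 66: 629-668 (2016)

[12] M. Locatelli, Convex envelopes of bivariate functions through the solution of KKT systems, *Journal of Global Optimization*, 72: 277-303 (2018)

[13] M. Locatelli, F. Schoen, On convex envelopes and underestimators for bivariate functions, preprint, Optimization Online

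[14] M. Locatelli, F. Schoen, On convex envelopes for bivariate functions over polytopes, *Mathematical Programming*, 144: 65-91 (2014)

[15] G. P. McCormick, Computability of global solutions to factorable nonconvex programs: Part I, *Mathematical Programming*, 10: 147-175 (1976)

[16] B. Müller, F. Serrano, A. Gleixner, Using two-dimensional projections for stronger separation and propagation of bilinear terms, *SIAM Journal on Optimization*, 30: 1339-1365 (2020)

[17] M. S. Paterson, L. J. Stockmeyer, On the number of nonscalar multiplications necessary to evaluate polynomials, *SIAM Journal on Computing*, 2: 60-66 (1973)

[18] A. Santana, S. S. Dey, The convex hull of a quadratic constraint over a polytope, *SIAM Journal on Optimization*, 30: 2983-2997 (2020)

[19] C. Scheiderer, Second-order cone representation for convex sets in the plane, *SIAM Journal on Applied Algebra and Geometry*, 5: 114-139 (2021)

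[20] C. Scheiderer, Convex hulls of curves in $n$-space, arXiv:2410.02359 (2024)
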